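# Minimax detection of random-sign effects with arbitrary support and arbitrarily dependent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many effects of a given size are needed to reject the global null in a Gaussian linear model with $p$ predictors, known design and known noise level. The design and the positions of the effects are arbitrary; only the signs are random. The minimax answer is governed by a capacity, the value of a convex program built from the $p$ marginal likelihood ratios. Every test fails when the number of effects is of smaller order than the capacity. For standardized effect sizes up to $\log p$ and any fixed $\epsilon\in(0,1)$, one test succeeds on every support once that number exceeds $p^\epsilon$ times the capacity at $1-\epsilon$ times the effect size. In particular, the Ingster–Donoho–Jin boundary is sufficient for every design and every support. The main step is an information inequality showing that, with random signs, dependence among the coefficients does little to hide them. We transfer the results to quantile correlations, for local alternatives with homoscedastic errors and Gaussian predictors of known covariance. The test is not claimed to be computationally efficient.

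**Keywords** Detection boundary · High dimension · Least favourable prior · Marginal statistic · Quantile correlation · Small-set expansion

## 1 Introduction

A common way to decide whether any of many predictors affects a response is to compute one marginal statistic per predictor and combine the results. McKeague and Qian (2015) did this for mean regression, and Wang et al. (2018) for quantile regression. Xu and An (2024) combined the quantile correlations of Li et al. (2015) through their maximum. Their calibration assumes no dependence structure. Their power theorem, however, needs weakly dependent predictors, and their optimality remark concerns uncorrelated ones. Their simulations suggest that dependence improves power. This leaves open what can be detected under arbitrary dependence, and whether marginal statistics determine the answer.

The Gaussian version of the problem is the linear model
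$$y=X\beta+g,\qquad g\sim N(0,I), \tag{1}$$
where the columns $x_1,\dots,x_p$ of $X$ have unit length. We test $\beta=0$ against the alternative that at least $s$ coefficients have size at least $a$. Opposite effects on identical predictors cancel, so some restriction is unavoidable. We give the effects independent random signs and let an adversary choose everything else.

For orthogonal designs the sharp boundary is due to Ingster (1997) and Donoho and Jin (2004). It has been extended to certain triangular designs (Hall and Jin 2010), designs of low coherence (Arias-Castro et al. 2011) and independent random predictors (Ingster et al. 2010). Kotekal and Gao (2021) found minimax rates for sparse means under structured correlation.

In the orthogonal theory, priors with independent coordinates are asymptotically least favourable (Ingster and Suslina 2003). For a general design this is far from clear. A weak effect becomes visible only through a favourable fluctuation of the noise, and an adversary might choose a support on which these fluctuations occur together or not at all. We show that such a choice gains almost nothing. Our contributions are as follows.

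- For every design, we determine the minimax number of detectable random-sign effects of size $a\le\log p$, up to a factor $p^\epsilon$ in their number and $1-\epsilon$ in their size.
- For every sign-symmetric prior with coefficients bounded by $\log p$, however dependent, we bound the Kullback–Leibler divergence from below in terms of the one-dimensional marginals.
- With random signs, the Ingster–Donoho–Jin boundary is sufficient for every design and support. We also find the exact minimax phase diagram for equal-sized equicorrelated blocks.
- We obtain corresponding results for local alternatives in homoscedastic quantile regression, with Gaussian predictors of known covariance.

The closest general result we know is that of Zheng and Wang (2027). They locate the minimax threshold of any compact set of Gaussian shifts to within a factor two in amplitude. In the sparse regime, such a factor changes the critical number of effects by a power of $p$, so it does not identify the phase diagram. Wu et al. (2026) derive the boundary of the maximum test under dependent noise. Jin et al. (2026) apply the Gaussian correlation inequality to global tests of a mean in correlated noise.

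Section 2 defines the capacity and the test, and Section 3 states the main theorems. Section 4 treats quantile regression, Section 5 gives explicit boundaries, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Methodology

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $u_\pm=\max(\pm u,0)$. Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard Gaussian measure on $\mathbb R^p$. The vector $g\sim\gamma$ and the independent fair signs $\xi_1,\xi_2,\dots$ are independent of all other variables. We assume $p\ge4$.

### 2.1 The model for marginal statistics

Put $\Sigma=X^TX=(\sigma_{jk})$. The vector of marginal statistics $Z=X^Ty\sim N(\Sigma\beta,\Sigma)$ is sufficient in (1). We may therefore take $X=\Sigma^{1/2}$ and $y\in\mathbb R^p$, whatever the original number of rows.

For a profile $b\in[0,\infty)^p$, let $P_b$ be the law of $y$ when $\beta_k=\xi_kb_k$. For an integer $1\le s\le p$, let $\mathcal B(s,a)$ be the set of profiles with at least $s$ entries of size at least $a$. The minimax risk is
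$$R(s,a)=\inf_\phi\Big\{P_0(\phi=1)+\sup_{b\in\mathcal B(s,a)}P_b(\phi=0)\Big\}.$$

The supremum matters. If half of the predictors coincide and the others are orthogonal, a uniformly random support can be easy to detect while a support in the orthogonal half is not.

A prior $\Pi$ on $\beta$ is *sign-symmetric* if it is invariant under changing the sign of any one coordinate. Its magnitudes may be arbitrarily dependent. Define
$$L_u(y)=e^{u^Ty-|u|^2/2},\qquad L_\Pi(y)=E_\Pi L_{X\beta}(y),\qquad K(\Pi)=E\{L_\Pi(g)\log L_\Pi(g)\}.$$
Thus $K(\Pi)$ is the Kullback–Leibler divergence of the law of $y$ from the null law.

### 2.2 A capacity built from marginal likelihood ratios

The likelihood ratio of a single effect $\pm a$ on predictor $k$ is $\ell_a(Z_k)$, where $\ell_a(z)=e^{-a^2/2}\cosh(az)$. For a sign-symmetric prior, set
$$T_\Pi(y)=\sum_{k=1}^p\{E_\Pi\ell_{\beta_k}(x_k^Ty)-1\},\qquad \Delta(\Pi)=\tfrac12E|T_\Pi(g)|.$$
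These depend only on the marginals of $\Pi$. If $|\beta_k|$ equals $a$ with probability $w_k$ and is zero otherwise, then $\Delta(\Pi)$ becomes
$$\Delta(w,a)=\tfrac12E\Big|\sum_kw_k\{\ell_a(Z_k)-1\}\Big|,\qquad Z\sim N(0,\Sigma).$$
The *capacity* of the design at effect size $a$ is
$$\operatorname{cap}(a)=\max\Big\{\sum_kw_k:\ w\in[0,1]^p,\ \Delta(w,a)\le1\Big\}.$$
This is a convex program in $p$ variables, involving only the null law of $Z$. Since $\Delta(w,a)\le\sum_kw_k$, its value lies in $[1,p]$.

### 2.3 The testing procedure

Fix $\epsilon\in(0,1)$ and a nonempty compact set $\mathcal B\subset[0,\log p]^p$. Let $\omega_1,\dots,\omega_p$ be independent Bernoulli variables with mean $t=1/\lceil\log^3p\rceil$.

(S1). For each $b\in\mathcal B$, let $\Pi_b$ be the law of the thinned and shrunken vector $((1-\epsilon)\omega_k\xi_kb_k)_{k\le p}$.

(S2). Among all mixtures of the $\Pi_b$, choose $\Pi^*$ minimizing $K$, and put $K^*=K(\Pi^*)$.

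(S3). Reject when $\log L_{\Pi^*}(y)>K^*/2$.

A minimizer exists by weak compactness and dominated convergence. It is an information projection in the sense of Csiszár (1975). The test is a function of $Z$, and its acceptance region is symmetric and convex.

## 3 Theoretical properties

The only condition on the design is a normalization.

(C1). The matrix $\Sigma$ is known and has unit diagonal. It may be singular.

**Theorem 1** *Assume (C1).*

*(i) For all $s$ and $a>0$,*
$$R(s,a)\ge1-10\{s/\operatorname{cap}(a)\}^{1/2}.$$

*(ii) For each $\epsilon\in(0,1)$ there is $p_0(\epsilon)$ such that, if $p\ge p_0(\epsilon)$, $0<a\le\log p$ and*
$$s\ge p^\epsilon\operatorname{cap}\{(1-\epsilon)a\},$$
*then $R(s,a)\le2(\log p)^{-1/2}$.*

No constant depends on the design. The proof of (i) uses a prior with independent coordinates, so such priors are least favourable to the stated accuracy. Part (ii) rests on the next inequality.

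**Theorem 2** *Assume (C1). For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that every sign-symmetric prior on $[-\log p,\log p]^p$ satisfies*
$$\Delta(\Pi)\le C_\epsilon p^\epsilon\{1+K(\Pi)\}.$$

The left side ignores all dependence among the coefficients. The right side involves the true joint law of the data.

The proof has three parts. First, $K$ is superadditive over every partition of the predictors. Second, apart from a quadratic term, $\Delta$ is controlled by interactions between appreciably correlated predictors. Third, a partition can retain a $p^{-o(1)}$ fraction of these interactions while each of its cells is too narrow to hide many effects.

The inequality yields tests for general classes, including grouped or spatially clustered supports.

**Theorem 3** *Assume (C1). Let $\epsilon\in(0,1)$ and let $\mathcal B\subset[0,\log p]^p$ be nonempty and compact. Suppose that, for every random profile $b$ with values in $\mathcal B$, the law $\Pi$ of $((1-\epsilon)\xi_kb_k)_{k\le p}$ satisfies $\Delta(\Pi)\ge p^\epsilon$. Then, for $p\ge p_0(\epsilon)$, the test $\phi$ in (S1)–(S3) satisfies*
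$$P_0(\phi=1)+P_{b'}(\phi=0)\le2(\log p)^{-1/2}$$
*for every profile $b'$ that is coordinatewise at least some $b\in\mathcal B$.*

## 4 Extension to quantile regression

Consider $n$ independent observations from $Y=\theta_0+\mathbf x^T\theta+e$, with a fixed quantile level $\tau\in(0,1)$.

(C2). The vector $\mathbf x$ is Gaussian, and its covariance $\Sigma$ satisfies (C1).

(C3). The error $e$ is independent of $\mathbf x$. It has $\tau$th quantile zero and a fixed Lipschitz density $f$ with $f(0)>0$.

No moment of $e$ is required. Let $\widehat Q$ be the $\lceil n\tau\rceil$th order statistic of the responses, and put $\psi_i=\tau-I(Y_i\le\widehat Q)$. Centre $(\psi_i)$ and scale it to unit length, obtaining $(c_i)$. Define
$$\widehat Z=\sum_{i=1}^nc_i\mathbf x_i.$$
Up to a factor $1+O(n^{-1})$, this is $n^{1/2}$ times the vector of sample quantile correlations, computed with the known unit variances. It is exactly $N(0,\Sigma)$ when $\theta=0$.

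Standardize the slopes by $\beta=\lambda_n\theta$, where $\lambda_n=f(0)[n/\{\tau(1-\tau)\}]^{1/2}$. The alternatives are $\beta_k=\xi_kb_k$ with $b\in\mathcal B(s,a)$ and $|b|^2\le v_n$. Risk again means type I error plus the largest type II error over these profiles.

**Theorem 4** *Assume (C2) and (C3). Let $n,p\to\infty$ with $0<a\le\log p$, $sa^2=o(v_n)$ and $v_n=o(n)$.*

*(i) If $s\ge p^\epsilon\operatorname{cap}\{(1-\epsilon)a\}$ for a fixed $\epsilon\in(0,1)$, a test based on $\widehat Z$ has risk tending to zero.*

*(ii) If $s=o\{\operatorname{cap}(a)\}$ and $sa^2=o(n^{1/2})$, every test based on $(\mathbf x_i,\psi_i)_{i\le n}$ has risk at least $1-o(1)$.*

Part (ii) covers all tests that use the response through its scores at level $\tau$. It does not cover tests that use further information about $Y$.

## 5 Explicit boundaries

For $q,r>0$, define
$$\alpha_q(r)=\begin{cases}q/2-r,&r\le q/4,\\(\sqrt q-\sqrt r)_+^2,&r>q/4.\end{cases}$$

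**Corollary 1** *Assume (C1). Let $s=p^{1-\vartheta+o(1)}$ and $a=(2r\log p)^{1/2}$, with $\vartheta\in(0,1)$ and $r>0$ fixed.*

*(i) For every sequence of designs, $R(s,a)\to0$ if $1-\vartheta>\alpha_1(r)$. For $\Sigma=I$, $R(s,a)\to1$ if $1-\vartheta<\alpha_1(r)$.*

*(ii) Suppose that $\Sigma$ consists of $p^{q+o(1)}$ equal-sized blocks, with correlation $\rho$ within blocks and zero between blocks, for fixed $q,\rho\in(0,1)$. Then $R(s,a)$ tends to zero or to one according as $1-\vartheta$ is larger or smaller than*
$$\min\{\alpha_1(r),\ \alpha_q(\rho r)\}.$$

For $1/2<\vartheta<1$, the curve $1-\vartheta=\alpha_1(r)$ is the Ingster–Donoho–Jin boundary; the statement for $\Sigma=I$ is classical. With random signs, therefore, dependence never raises this boundary, even on the worst support. Part (ii) shows that it can lower the boundary strictly.

## 6 Discussion

For random-sign effects, the null fluctuations of marginal likelihood ratios determine the minimax phase diagram of every design. Several questions remain open.

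- We do not know whether the factors $p^\epsilon$ and $1-\epsilon$ can be removed. Because of the first, Theorem 1(ii) says nothing about $s=p^{o(1)}$.
- Step (S2) optimizes over priors on exponentially many supports, and we have no polynomial-time implementation.
- Theorem 4 does not cover unknown covariance, non-Gaussian predictors, heteroscedastic errors or censoring.

## Appendix A: Necessary lemmas

We use the following published results.

**Lemma 1**

*(a) (Ehrhard 1983) For nonempty convex sets $A,A'$ and $0<u<1$,*
$$\Phi^{-1}\gamma\{uA+(1-u)A'\}\ge u\Phi^{-1}\gamma(A)+(1-u)\Phi^{-1}\gamma(A')$$
*whenever the right side is defined.*

*(b) (Royen 2014) Symmetric convex sets satisfy $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$.*

*(c) (Lamarca 2009; Reeves et al. 2018) For a bounded random vector $\beta$, the mutual information $\mathcal I(S)=I(\beta;S^{1/2}\beta+g)$ is concave in the positive semidefinite matrix $S$.*

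*In (d)–(f), $N$ is a seminorm on $\mathbb R^p$, with dual ball $\mathcal Z=\{z:z^Tu\le N(u)\text{ for all }u\}$.*

*(d) (Kleitman 1970; Bollobás 1986, Section 4) If $m$ of the fixed vectors $u_j$ have $N(u_j)>1$, then*
$$P\Big\{N\Big(\sum_j\xi_ju_j\Big)\le1\Big\}\le2^{-m}\binom m{\lfloor m/2\rfloor}\le(1+m)^{-1/2}.$$

*(e) (Ledoux and Talagrand 1991, Theorem 4.4) For fixed vectors $u_j$ and scalars $|r_j|\le1$,*
$$P\Big\{N\Big(\sum_jr_j\xi_ju_j\Big)>1\Big\}\le2P\Big\{N\Big(\sum_j\xi_ju_j\Big)>1\Big\}.$$

*(f) (Klein and Rio 2005) Let the $U_j$ be independent centred vectors with $N(U_j)\le\varsigma$. Put $W=N(\sum_jU_j)$ and $v=\sup_{z\in\mathcal Z}\sum_jE(z^TU_j)^2+2\varsigma EW$. Then $\operatorname{var}W\le v$ and, for $u>0$,*
$$P(W\ge EW+u)\le\exp\{-u^2/(2v+3\varsigma u)\}.$$

For a symmetric convex set $A$, put $D_A(\mu)=\gamma(A)-\gamma(A-\mu)$. By (a), this function is even, nonnegative and quasi-convex. Hence
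$$D_A(u+v)+D_A(u-v)\ge D_A(u). \tag{2}$$
We also use the variational inequality for relative entropy,
$$K(\Pi)\ge E\phi(g+X\beta)-\log Ee^{\phi(g)}. \tag{3}$$
For $B\succeq0$ with $\|B\|_F\le1$, put $Q_B(y)=(y^TBy-\operatorname{tr}B)/4$. Diagonalizing $B$ and using $-\log(1-u)-u\le u^2$ on $[0,1/2]$ gives
$$\log Ee^{Q_B(g)}\le1/8. \tag{4}$$

**Lemma 2** *Let $\Pi$ be sign-symmetric with bounded support. For $c\subset\{1,\dots,p\}$, let $K_c$ be the divergence from $\gamma$ of the law of $g+\sum_{k\in c}\beta_kx_k$. For any family of disjoint sets $c$, we have $\sum_cK_c\le K(\Pi)$.*

*Proof* Since $K_c\ge0$, we may complete the family to a partition. Sign symmetry gives $E\beta^T\Sigma\beta=E|\beta|^2$, so
$$K(\Pi)=\tfrac12E|\beta|^2-\mathcal I(\Sigma).$$
The same identity holds in each cell.

Let $D$ be a diagonal matrix with one independent random sign for each cell. Sign symmetry gives $\mathcal I(D\Sigma D)=\mathcal I(\Sigma)$. The mean of $D\Sigma D$ is the block diagonal part $\Sigma^\circ$ of $\Sigma$. By Lemma 1(c), $\mathcal I(\Sigma)\le\mathcal I(\Sigma^\circ)$.

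Under $\Sigma^\circ$ the cells are observed with independent noise. Thus $\mathcal I(\Sigma^\circ)$ is at most the sum of the mutual informations of the cells. ∎

The next lemma follows the idea of the graph decomposition of Arora et al. (2015). Its proof uses the link between small-set expansion and hypercontractivity (see Barak et al. 2012). For a matrix $\Gamma$, write $\Gamma(A,A')$ for the sum of its entries over $A\times A'$.

**Lemma 3** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $0<\delta\le1/2$, and let $\Gamma$ be a nonnegative $p\times p$ matrix that vanishes wherever $\sigma_{jk}^2<\delta$. Put $\kappa=p^{-2\eta}\delta^{C_\eta}$. Then there are disjoint nonempty sets $c$ and matrices $B_c\succeq0$ with $\|B_c\|_F\le1$ such that*
$$x_k^TB_cx_k\ge\kappa\quad(k\in c),\qquad\sum_c\Gamma(c,c)\ge\kappa\sum_{j,k}\Gamma_{jk}.$$

*Proof* We may symmetrize $\Gamma$ and assume it is nonzero. Let $d(A)$ be the sum of its rows in $A$. It suffices to find one set $c$ that has a suitable $B_c$ and satisfies $\Gamma(c,c)\ge p^{-\eta}d(c)/8$, with every element of $c$ having positive degree. Indeed, setting the rows and columns of $c$ to zero removes mass at most $2d(c)$. Repetition therefore retains a fraction $p^{-\eta}/16$ of the total.

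*Step 1: an extremal set.* Normalize $\Gamma$ to total mass one, and put $\bar d(A)=d(A)+\#A/p$. Choose a nonempty $S$ maximizing $\Gamma(S,S)/\bar d(S)^{1+\eta}$. Comparison with the full index set shows that the maximum is at least $1/4$. Since $\bar d(S)\ge1/p$,
$$\Gamma(S,S)\ge p^{-\eta}\bar d(S)/4. \tag{5}$$

Let $G$ be $\Gamma/\Gamma(S,S)$ restricted to $S\times S$, and let $\pi$ be its marginal. By maximality, $G(A,A)\le\{\bar d(A)/\bar d(S)\}^{1+\eta}$ for $A\subset S$. Taking $A=S\setminus\{k\}$ gives $1-2\pi(k)\le1-\bar d(k)/\bar d(S)$. Consequently,
$$\pi(k)\ge\frac{\bar d(k)}{2\bar d(S)}\ge\frac1{4p},\qquad G(A,A)\le\{2\pi(A)\}^{1+\eta}. \tag{6}$$

*Step 2: hypercontractivity.* Put $u=(1+\eta)/(2+\eta)>1/2$. If $\pi(A)\le\pi(A')$, then (6) applied to $A\cup A'$ gives
$$G(A,A')\le\min\{\pi(A),16\pi(A')^{1+\eta}\}\le4\{\pi(A)\pi(A')\}^u.$$
By symmetry, the last bound holds for all $A,A'$.

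Fix $r\in(1/u,2)$, and take norms with respect to $\pi$. For $f\ge0$, Markov's inequality gives
$$\int_0^\infty\pi(f>z)^u\,dz\le\frac{ru}{ru-1}\|f\|_r.$$
Let $\mathsf P$ be the self-adjoint Markov operator $\mathsf Pf(j)=\sum_kG_{jk}f(k)/\pi(j)$. Integration over level sets and duality give $\|\mathsf Pf\|_{r/(r-1)}\le C\|f\|_r$, where $C\ge1$ depends only on $\eta$.

For $q\ge r$, Jensen's inequality gives $(\mathsf Pf)^{q/r}\le\mathsf P(f^{q/r})$. Hence $\|\mathsf Pf\|_{q/(r-1)}\le C\|f\|_q$. Choose an even $m\ge2$ with $2(r-1)^{-m}\ge1/\eta$. Iterating from $q=2$ and using $\pi(k)\ge1/(4p)$, we obtain
$$\|\mathsf P^mf\|_\infty\le(4p)^\eta C^m\|f\|_2. \tag{7}$$

*Step 3: a common quadratic form.* Put $V(k)=x_kx_k^T$ and $B=\sum_k\pi(k)V(k)$, so that $\|B\|_F\le1$. Let $A=\{k\in S:x_k^TBx_k<\kappa\}$, and suppose that $\pi(A)\ge1/4$.

Regard $V$ and $W=V1_A$ as matrix-valued elements of $L^2(\pi)$, with the Frobenius inner product. Both have norm at most one. The support condition on $\Gamma$ gives $\langle W,\mathsf PV\rangle\ge\delta/4$, and so $\|\mathsf PW\|\ge\delta/4$. Hölder's inequality for the spectral measure of $W$ now yields
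$$\langle W,\mathsf P^mW\rangle\ge(\delta/4)^m.$$

On the other hand,
$$\langle W,\mathsf P^mW\rangle=\sum_{j\in A}\pi(j)(\mathsf P^mf_j)(j),\qquad f_j(k)=\sigma_{jk}^21_A(k).$$
For $j\in A$ we have $\|f_j\|_2^2\le x_j^TBx_j<\kappa$. Thus (7) implies $(\delta/4)^m\le(4p)^\eta C^m\kappa^{1/2}$. This is false when $C_\eta$ is large enough.

Therefore $\pi(A)<1/4$. The set $c=S\setminus A$ has $G(c,c)\ge1/2$. By (5) and (6), it has the required properties with $B_c=B$. ∎

**Lemma 4** *Let $N$ be a seminorm and $0\le b_k\le b_k'$ for all $k$. Suppose that*
$$P\Big\{N\Big(\sum_k\xi_kb_k'x_k\Big)\le1\Big\}\ge(\log p)^{-1/2},\qquad\max_kN(b_kx_k)\le(\log p)^{-2}.$$
*Then, for $p\ge p_0(\epsilon)$ and $\omega_k$ as in Section 2.3,*
$$P\Big\{N\Big(\sum_k\omega_k\xi_kb_kx_k\Big)>1+\epsilon\Big\}\le p^{-6}.$$

*Proof* We begin with an argument in the spirit of Kanter (1976). Partition the indices into $m$ groups. Let $q_j$ be the probability that the sum of $\xi_kb_k'x_k$ over group $j$ has seminorm above one. Let $H$ count the groups for which this happens. The group sums are independent and symmetric, so Lemma 1(d) and Jensen's inequality give
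$$\frac1{\log p}\le E\frac1{1+H}=\int_0^1\prod_j(1-q_ju)\,du\le\frac1{\sum_jq_j}.$$

This holds for every partition. Average over uniformly random group labels, and then apply Lemma 1(e). Writing $\mu_m$ for $\sum_k\xi_kb_kx_k$ thinned independently at rate $1/m$, we obtain
$$P\{N(\mu_m)>1\}\le2(\log p)/m. \tag{8}$$

Take $m_1=\lceil30\log p\rceil$ and $z\in\mathcal Z$. If $z^T\mu_{m_1}$ has variance $\sigma^2$, its fourth moment is at most $3\sigma^4+\sigma^2$. If $\sigma^2\ge2$, the Paley–Zygmund inequality gives $P(|z^T\mu_{m_1}|>1)\ge1/14$, contradicting (8). Therefore $\sum_kb_k^2(z^Tx_k)^2\le2m_1$.

Now take $m=\lceil\log^3p\rceil$ and $W=N(\mu_m)$. The parameter in Lemma 1(f) is $v=O(\log^{-2}p)(1+EW)$. By (8), $P(W\le1)\ge1/2$, so Chebyshev's inequality gives $EW\le1+(2v)^{1/2}$. Hence $EW\le1+o(1)$ and $v=O(\log^{-2}p)$. The tail bound in Lemma 1(f), with $u=\epsilon/2$, completes the proof. ∎

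## Appendix B: Proofs of the main results

### Proof of Theorem 2

Write $\bar a=\log p$, $K=K(\Pi)$ and $\Delta=\Delta(\Pi)$. Let $\nu_k$ be the law of $\beta_kx_k$, and put $\nu=\sum_k\nu_k$. Then $T=T_\Pi=\int(L_u-1)\,\nu(du)$. Define
$$J(y,v)=\tfrac12\{T(y+v)+T(y-v)\}-T(y)=\int L_u(y)\{\cosh(u^Tv)-1\}\,\nu(du).$$
Both $T$ and $J(\cdot,v)$ are even and convex, and $J\ge0$. For bounded $\phi$, a Gaussian change of measure and the symmetry of $\nu$ give
$$E\{T(g)\phi(g)\}=\int E\big[\tfrac12\{\phi(g+v)+\phi(g-v)\}-\phi(g)\big]\,\nu(dv). \tag{9}$$

*Step 1: reduction to pairs.* Apply (9) with $\phi=T_-$, which is bounded by $p$. Since $ET_-=\Delta$ and $z\mapsto z_-$ is convex,
$$\Delta^2\le ET_-^2\le\int E\{T_--(T+J)_-\}\,d\nu=\int E\min(J,T_-)\,d\nu.$$
Here $T=T(g)$ and $J=J(g,v)$. The sets $\{J\le z\}$ and $\{T<-z\}$ are symmetric and convex. By Lemma 1(b),
$$E\min(J,T_-)\le\int_0^\infty P(J>z)P(T<-z)\,dz\le\int_0^\Delta P(J>z)\,dz.$$
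The last step uses that $P(J>z)$ is nonincreasing, while $P(T<-z)$ is at most one and has integral $\Delta$. Thus
$$\Delta^2\le\int E\min(J,\Delta)\,d\nu.$$

Split $J=J_0+J_1$ according as $|u^Tv|\le1$ or $|u^Tv|>1$. Put
$$\Omega=\int uu^T\nu(du),\qquad F=\int E\min(J_1,1)\,d\nu.$$
Since $\cosh z-1\le z^2$ for $|z|\le1$, we have $\int EJ_0\,d\nu\le\|\Omega\|_F^2$. If $\Delta\ge1$, it follows that $\Delta^2\le\|\Omega\|_F^2+\Delta F$, and hence $\Delta\le\|\Omega\|_F+F$.

By sign symmetry, $\Omega$ is the second moment matrix of $X\beta$. If $\Omega\ne0$, (3) and (4) with $B=\Omega/\|\Omega\|_F$ give $\|\Omega\|_F\le4K+1/2$. In all cases,
$$\Delta\le2+4K+F. \tag{10}$$

*Step 2: choice of cells.* Define
$$\Gamma_{jk}=\iint I(|u^Tv|>1)\,E\frac{L_u(g)\{\cosh(u^Tv)-1\}}{\max\{J_1(g,v),1\}}\,\nu_j(du)\nu_k(dv).$$
The entries sum to $F$. A contributing pair has $\sigma_{jk}^2>\bar a^{-4}$ and $|u|,|v|>1/\bar a$. Apply Lemma 3 with $\delta=\bar a^{-4}$.

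For each resulting cell $c$, let $\nu_c$ be the restriction of $\sum_{k\in c}\nu_k$ to $\{|u|>1/\bar a\}$. Define $T_c$ and $J_c$ from $\nu_c$ as above, and put
$$F_c=\int E\min(J_c,1)\,d\nu_c.$$
The part of $J_1$ coming from $c$ is at most $\min(J_1,J_c)$. Hence $\Gamma(c,c)\le F_c$, and
$$\kappa F\le\sum_cF_c. \tag{11}$$

*Step 3: crowded cells.* Fix a cell and write
$$\mu_c=\sum_{k\in c}\beta_kx_k,\qquad n_c=\#\{k\in c:|\beta_k|>1/\bar a\},\qquad M=8\bar a^2(1+\log p)/\kappa.$$
The total mass of $\nu_c$ is $En_c$.

Use (3) for this cell with $\phi=(Q_{B_c}-1-\log p)_+$. By (4), $\log Ee^{\phi(g)}\le1/p$. Given the magnitudes of the coefficients, the mean of $Q_{B_c}(g+\mu_c)$ is at least $\kappa n_c/(4\bar a^2)$. Jensen's inequality gives $K_c+1/p\ge E(2n_c/M-1)_+$, so
$$R_c:=E\{n_cI(n_c>M)\}\le M(K_c+1/p). \tag{12}$$
If $En_c>2M$, then $F_c\le En_c\le2R_c\le2M(K_c+1/p)$.

*Step 4: the remaining cells.* Suppose that $En_c\le H:=2M$. Then $T_c\ge-H$. Put $\chi=\min(T_c,H)$ and $G_c=E\{T_c(g)\chi(g)\}$. Under the null law,
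$$|\chi|\le H,\qquad E\chi^2\le G_c,\qquad HE\{T_cI(T_c>H)\}\le G_c.$$

Let $\mathcal E_v$ be the event that $T_c(g+v)>H$ or $T_c(g-v)>H$. A change of measure gives
$$\int P(\mathcal E_v)\,\nu_c(dv)\le2E\{(T_c+En_c)I(T_c>H)\}\le4G_c/H.$$
Off $\mathcal E_v$, convexity gives $T_c(g)\le H$, and so
$$\tfrac12\{\chi(g+v)+\chi(g-v)\}-\chi(g)=J_c(g,v).$$
On $\mathcal E_v$, the left side is at least $-2H$. Identity (9) for $\nu_c$ therefore yields
$$F_c\le G_c+(2H+1)\,4G_c/H\le13G_c. \tag{13}$$

Next put
$$D(\mu)=E\chi(g+\mu)-E\chi(g)=\int_{-H}^HD_{\{T_c\le z\}}(\mu)\,dz.$$
This function is even, takes values in $[0,2H]$ and satisfies (2). By (9), $\int D\,d\nu_c=G_c$.

Given the magnitudes, sign symmetry and (2) show that the mean of $D(\mu_c)$ is at least $\frac12\max_{k\in c}D(\beta_kx_k)$. On $\{n_c\le M\}$, this maximum is at least $1/M$ times the sum of $D(\beta_kx_k)$ over the indices counted by $n_c$. Hence
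$$ED(\mu_c)\ge(G_c-2HR_c)/(2M).$$

Apply (3) with $\phi=\{\chi-E\chi(g)\}/(4M)$. Since $|\phi|\le1$, we have $\log Ee^{\phi(g)}\le E\phi(g)^2\le G_c/(16M^2)$. It follows that
$$K_c\ge\frac{G_c}{16M^2}-\frac{R_c}{2M}.$$
Combining this with (12) and (13) gives
$$F_c\le312M^2(K_c+1/p).$$
By Step 3, this bound holds for every cell.

*Step 5: conclusion.* There are at most $p$ cells. By (11) and Lemma 2, $F\le312M^2\kappa^{-1}(K+1)$. The factor $M^2/\kappa$ is at most a constant times $p^{6\eta}$ times a power of $\log p$ depending only on $\eta$. Take $\eta=\min(\epsilon,1)/7$ and use (10). ∎

### Proof of Theorem 3

Thinning multiplies $\Delta$ by $t$, so $\Delta(\Pi^*)\ge tp^\epsilon$. Theorem 2 with $\epsilon/2$ gives $K^*\ge\log^7p$ for large $p$.

Put $\Lambda=\log L_{\Pi^*}$ and $A=\{\Lambda\le K^*/2\}$. Markov's inequality bounds the type I error by $e^{-K^*/2}$.

We first show that the test has at least polynomially small power against each $\Pi_b$. The right derivative of $K\{(1-u)\Pi^*+u\Pi_b\}$ at $u=0$ is nonnegative. Hence, under $\Pi_b$, we have $E\Lambda(y)\ge K^*$. Differentiation is justified because the priors have bounded support.

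All their signals $X\beta$ have length at most $r_p=p\log p$. Thus $\Lambda(y)\le r_p|y|$ and $E\Lambda_+(y)^2\le2r_p^4$. Since $E\{\Lambda(y)I(y\notin A)\}\ge K^*/2$, the Cauchy–Schwarz inequality gives
$$P_{\Pi_b}(y\notin A)\ge(K^*)^2/(8r_p^4)\ge p^{-4}. \tag{14}$$

We now amplify this power by undoing the shrinkage and thinning. (Nagda and Wein (2026) also boost a Gaussian test by a small increase in signal, using a different argument.) Put $h(\mu)=\Phi^{-1}\gamma(A-\mu)$. This function is finite and even. It is concave by Lemma 1(a), and 1-Lipschitz by the Neyman–Pearson lemma. The type I bound gives $h(0)\ge\log^3p$ for large $p$.

Let $N$ be the seminorm with closed unit ball
$$\mathcal C=\{\mu:h(\mu)\ge-(\log p)^{1/2}\}.$$
Since $\mathcal C$ contains the Euclidean ball of radius $\log^3p$, we have $N(b_kx_k)\le(\log p)^{-2}$.

Let $b'\ge b\in\mathcal B$, and suppose that $P(\sum_k\xi_kb_k'x_k\in\mathcal C)\ge(\log p)^{-1/2}$. By Lemma 4, the signal under $\Pi_b$ lies in $(1-\epsilon^2)\mathcal C$ with probability at least $1-p^{-6}$. On that set, concavity gives
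$$h\ge\epsilon^2h(0)-(\log p)^{1/2}\ge4(\log p)^{1/2}.$$
Then $P_{\Pi_b}(y\notin A)\le p^{-6}+p^{-8}$, contradicting (14).

The type II error at $b'$ is therefore at most $(\log p)^{-1/2}+\Phi\{-(\log p)^{1/2}\}$. Adding the type I error proves the theorem. ∎

### Proof of Theorem 1

(i) Let $w$ attain $\operatorname{cap}(a)$, and let $0<\lambda\le1$. Give predictor $k$ a Poisson number of effects with mean $\lambda w_k$, independently over $k$. Each effect equals $\pm a$ with an independent sign. Let $\mu^\circ$ be the total signal, and put $T(y)=\sum_kw_k\{\ell_a(x_k^Ty)-1\}$. For every Borel set $A$,
$$\Big|\frac d{d\lambda}P(g+\mu^\circ\in A)\Big|=\big|E\{T(g)1_A(g+\mu^\circ)\}\big|\le\Delta(w,a)\le1.$$
So the law of $g+\mu^\circ$ is within $\lambda$ of $\gamma$ in total variation.

Keep only the first effect on each predictor. Call the resulting prior $\Pi$ and its signal $\mu$. Given $\mu$, the discarded part is symmetric. The set $A=\{L_\Pi\le1\}$ is symmetric and convex, and it attains the total variation distance for $\Pi$. By (2), this distance is
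$$ED_A(\mu)\le2ED_A(\mu^\circ)\le2\lambda.$$

The support size under $\Pi$ is a sum of independent Bernoulli variables, with mean $m\ge\lambda\operatorname{cap}(a)/2$. Take $\lambda=\{s/\operatorname{cap}(a)\}^{1/2}$. We may assume $\lambda\le1/4$, since otherwise the claim is trivial. Then $m\ge s/(2\lambda)\ge2s$. By Chebyshev's inequality, the size is below $s$ with probability at most $4/m\le8\lambda$. Hence $R(s,a)\ge1-10\lambda$.

(ii) Apply Theorem 3 to $\mathcal B=\{a1_S:\#S=s\}$. A random support has inclusion probabilities $w\in[0,1]^p$ with sum $s$. Put $\Delta=\Delta\{w,(1-\epsilon)a\}$. Since $s>\operatorname{cap}\{(1-\epsilon)a\}$, we have $\Delta>1$. Then $w/\Delta$ is feasible for the capacity problem, so
$$\Delta\ge s/\operatorname{cap}\{(1-\epsilon)a\}\ge p^\epsilon.$$
Every profile in $\mathcal B(s,a)$ dominates one in $\mathcal B$. ∎

### Proof of Theorem 4

Write $\mathbf x_i=E\mathbf x+X^Tg_i$, with independent standard Gaussian vectors $g_i$. Condition on $\beta$ and put $\mu=X\beta$. If $\mu=0$, the data have a null law. Otherwise set
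$$u=\mu/|\mu|,\qquad h=|\mu|/\lambda_n,\qquad\zeta_i=u^Tg_i.$$
The scores are unchanged by a shift of the responses, so we may take $Y_i=h\zeta_i+e_i$. Then $\widehat Z=X^T\widehat y$, where
$$\widehat y=\sum_ic_ig_i=g_\perp+Uu,\qquad U=\sum_ic_i\zeta_i.$$
Here $g_\perp$ is standard Gaussian on $u^\perp$ and independent of $U$.

(i) Use the test of Theorem 1(ii) for effect size $a'=(1-\epsilon/2)a$. Choose its slack $\epsilon'$ so that $(1-\epsilon')a'=(1-\epsilon)a$; then $\epsilon'\le\epsilon$. Let $A$ be its acceptance region. The type I error is the same as in the Gaussian model.

Take any sequence of admissible profiles. In the Gaussian model, the test has vanishing errors against $(1-\epsilon/2)\mu$. This forces $|\mu|\to\infty$ in probability. Also $Eh^2\le v_n/\lambda_n^2\to0$, so $\widehat Q\to0$ in probability.

Gaussian integration by parts gives
$$E[\{\tau-I(Y\le q)\}\zeta]=hEf(q-h\zeta).$$
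The functions $\{\tau-I(Y\le q)\}\zeta$, indexed by $q$, form a VC-type class with envelope $|\zeta|$. Their centred empirical process is therefore uniformly $O_P(1)$. Substituting $q=\widehat Q$ gives
$$U=\{1+o_P(1)\}|\mu|+O_P(1).$$

With probability tending to one, then, $U\ge|(1-\epsilon/2)|\mu|+\zeta_0|$, where $\zeta_0$ is an independent standard normal variable. By Lemma 1(a), applied to the sections of $A$, the probability $P(g_\perp+zu\in A)$ is nonincreasing in $|z|$. The type II error is thus at most its Gaussian counterpart plus $o(1)$.

(ii) Use the prior from Theorem 1(i) with $\lambda=k_ns/\operatorname{cap}(a)$. Let $k_n\to\infty$ so slowly that $\lambda\to0$ and $k_nsa^2=o\{\min(v_n,n^{1/2})\}$. With probability tending to one the profile is admissible, and $nh^4\to0$ in probability.

Fix a sequence of coefficients with $nh^4\to0$. Let $F_e$ and $F_Y$ be the distribution functions of $e$ and $Y$. Since $F_Y(q)=\tau+f(0)q+O(q^2+h^2)$, we have $\widehat Q=O_P(n^{-1/2})$.

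Condition on the scores, on $\widehat Q=q$ and on the index attaining it. The $\zeta_i$ are then independent. Relative to the standard normal law, their densities below and above the sample quantile are, respectively,
$$\frac{F_e(q-hz)}{F_Y(q)}\quad\text{and}\quad\frac{1-F_e(q-hz)}{1-F_Y(q)}.$$
By (C3), each equals
$$1+m_iz+O\{(h^2+h|q|)(1+z^2)\},\qquad m_i=\frac{hf(0)\psi_i}{\tau(1-\tau)}.$$
Its chi-square divergence from $N(m_i,1)$ is $O(h^4+h^2q^2)$, and the sum over $i$ is $o_P(1)$. The one remaining variable has relative density proportional to $f(q-hz)$, and contributes $O(h)$ in total variation. Moreover, the vectors $(m_i)$ and $|\mu|(c_i)$ differ by $O(|\mu|/n)$ in Euclidean norm.

By exchangeability, the law of the scores does not depend on $\beta$. The experiment is therefore within $o(1)$, in total variation, of one in which the $g_i$ are independent $N(c_i\mu,I)$ given the scores. In that experiment, $\sum_ic_ig_i\sim N(\mu,I)$ is sufficient. The bound $2\lambda$ from the proof of Theorem 1(i) completes the argument. ∎

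### Proof of Corollary 1

*Comparison with independence.* For integrable $U$ and $V$,
$$E(U+V)_-=\int P(U\le z,\ V\le-z)\,dz.$$
Let $U$ be one summand in the definition of $\Delta(w,a)$, and $V$ the sum of the others. By Lemma 1(b), making $U$ independent of $V$ cannot increase the integral. Repeating this for each coordinate gives $\Delta_\Sigma(w,a)\ge\Delta_I(w,a)$. Hence $\operatorname{cap}_\Sigma(a)\le\operatorname{cap}_I(a)$.

*Independent coordinates.* For $N=p^{q+o(1)}$ independent standard normal variables $W_j$, put
$$V_N(a)=\tfrac12E\Big|N^{-1}\sum_j\ell_a(W_j)-1\Big|.$$
We claim that $V_N(a)=p^{-\alpha_q(r)+o(1)}$.

Truncating at $|W_j|\le z=(2\log N)^{1/2}$ gives
$$2V_N(a)\le\{e^{a^2}\Phi(z-2a)/N\}^{1/2}+4\Phi(a-z). \tag{15}$$
Together with $V_N\le1$, this proves the upper bound.

For the lower bound, note that $V_N(a)$ is the total variation distance for one uniformly placed effect. Put
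$$u=\min(2a,z),\qquad q_0=P(|W_1|>u),\qquad q_1=P(|W_1+a|>u).$$
Consider the event that the number of coordinates exceeding $u$ in absolute value is larger than a mode of $\operatorname{Bin}(N-1,q_0)$. Its probabilities under the two laws differ by at least a constant times $(q_1-q_0)(1+Nq_0)^{-1/2}$. This quantity is $p^{-\alpha_q(r)+o(1)}$.

*Blocks.* Write $Z_k=\rho^{1/2}W_{j(k)}+(1-\rho)^{1/2}W_k'$, where $j(k)$ is one of the $N$ blocks and all variables on the right are independent standard normals. Then
$$E\{\ell_a(Z_k)\mid W\}=\ell_{a\sqrt\rho}(W_{j(k)}).$$
Jensen's inequality and the comparison above give
$$\Delta(\mathbf 1,a)/p\ge\max\{V_N(a\sqrt\rho),V_p(a)\}.$$

Given $W$, the $Z_k$ are independent. The mean absolute difference between $p^{-1}\sum_k\ell_a(Z_k)$ and its conditional mean is therefore bounded by the right side of (15), with $p$ in place of $N$. It follows that
$$\Delta(\mathbf 1,a)/p=p^{-\min\{\alpha_1(r),\alpha_q(\rho r)\}+o(1)}.$$

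For both the identity and the block design, symmetry and convexity make constant weights optimal. Thus $\operatorname{cap}(a)=\min\{p,p/\Delta(\mathbf 1,a)\}$. The corollary follows from Theorem 1 and the continuity of $\alpha_q$. ∎
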